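\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{\rm\bf Theorem}[section]
\newtheorem{lem}[thm]{\rm\bf Lemma}
\newtheorem{df}[thm]{\rm\bf Definition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\Cc}{\mathbb C}
\newcommand{\Rr}{\mathbb R}
\newcommand{\E}{\mathcal E'}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{Ran}}
\newcommand{\Tap}{T_{\rm ap}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\Large On the critical time of controllability\\[1mm]
of almost every time-delay system}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider linear autonomous systems of neutral, retarded or mixed type with $n$ equations,
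$r<n$ independent inputs and a delay interval of length one. The neutral term is an arbitrary
measure without an atom at zero. We prove that for almost every lower order delay operator, in the
sense of prevalence, the critical time is $n/r$. At any larger time all sufficiently smooth
compatible states are reached exactly, the required smoothness depending on the time and on the
system. At any smaller time even approximate controllability fails. The proof is based on
Hermite--Pad\'e approximation at each frequency.

For one neutral delay and a controllable pair $(A_{-1},B)$, the number $n/r$ is the mean of the
controllability indices. In this case we show that Baire category gives different answers: the
largest index for smooth states and the smallest index for approximate controllability. If the
indices are not all equal, exact controllability holds at the Rabah--Sklyar critical time itself for
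an open dense set of delay operators. This corrects a published statement.
\end{abstract}

\section{Introduction}

Controllability of delay systems in function spaces has been studied since the 1970s
(see, e.g., \cite{BJL,JL,MT,OT,Yam}). Criteria are available for wide classes of systems, but much
less is known about the time which the control needs. We study this time for the equation
\begin{equation}\label{sys}
\dot z(t)=K\dot z_t+Lz_t+Bu(t),\qquad t\ge0 .
\end{equation}
Here $z(t)\in\Cc^n$, $z_t(\theta)=z(t+\theta)$ for $\theta\in[-1,0]$, the matrix $B$ is of size
$n\times r$ and of rank $r$, where $1\le r<n$, and
$$
Kf=\int_{[-1,0)}\mathrm d\mu(\theta)f(\theta),\qquad
Lf=\int_{-1}^0\big(A_2(\theta)f'(\theta)+A_3(\theta)f(\theta)\big)\dd\theta .
$$
The $n\times n$ matrix measure $\mu$ is finite, and the entries of $A_2,A_3$ lie in $L_2(-1,0)$.
Thus $L$ ranges over the Banach space $\mathcal L$ of all bounded operators from
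$H^1=H^1(-1,0;\Cc^n)$ to $\Cc^n$, point delays included. Retarded systems correspond to $K=0$.
The characteristic matrix is
$\Delta(\lambda)=\lambda I-\lambda K(\e^{\lambda\cdot}I)-L(\e^{\lambda\cdot}I)$.

Let $\mathcal R_T\subset H^1$ be the set of states $z_T$ reached from $z_0=0$ by controls in
$L_2(0,T;\Cc^r)$. It increases with $T$. The smooth compatible states form the spaces
$$
\mathcal D_k=\{\varphi\in H^k(-1,0;\Cc^n):\
\varphi^{(j+1)}(0)=K\varphi^{(j+1)}+L\varphi^{(j)},\ 0\le j\le k-2\}.
$$
In the usual operator model these are the domains of the powers of the generator, and
$\mathcal D_1=H^1$. We introduce the critical times
$$
T_k=\inf\{T>1:\mathcal D_k\subset\mathcal R_T\},\qquad T_\infty=\inf_kT_k,
$$
$$
\Tap=\inf\{T>1:\mathcal R_T\text{ is dense in }H^1\},
$$
with $\inf\emptyset=\infty$. One has $\Tap\le T_\infty\le T_1$, and $T_1$ is the critical time of
exact controllability.

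Let $Kf=A_{-1}f(-1)$, with $A_{-1}$ and $B$ real. By the theorem of Rabah and Sklyar \cite{RS},
reproved and completed by Rabah, Sklyar and Barkhayev \cite{RSB}, $T_1$ is finite if and only if the
pair $(A_{-1},B)$ is controllable and
\begin{equation}\label{rank}
\operatorname{rank}(\Delta(\lambda)\ \ B)=n\quad\text{for all }\lambda\in\Cc .
\end{equation}
In that case $T_1=n_1$, where $n_1\ge\dots\ge n_r$ are the controllability indices of the pair.
So this time does not depend on $L$ as long as it is finite, and it is never finite for retarded
systems. Hu and Olive \cite{HO} proved a similar independence of lower order terms for hyperbolic
systems. For difference equations the critical time is known when the delays are commensurate
\cite{CMS}, and the upper bound $n$ is known for arbitrary point delays \cite{CFMS} and for
distributed delays \cite{Fu}.

We show that the answer changes completely once a finite loss of derivatives is allowed. Following
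\cite{HSY}, we say that a Borel property holds for \emph{almost every} $L$ if there is a
finite-dimensional real subspace $\mathcal V\subset\mathcal L$ such that, for \emph{every}
$L\in\mathcal L$, the operator $L+L'$ has the property for Lebesgue almost all $L'\in\mathcal V$.

\begin{thm}\label{main}
Let $K$ and $B$ be arbitrary as in (\ref{sys}).
\begin{enumerate}
\item[{\rm(i)}] For every $L$ one has $T_\infty\ge n/r$. Moreover, $T_\infty<\infty$ if and only if
there are $c,N>0$ such that
\begin{equation}\label{H}
|\Delta(\lambda)^*y|\ge c\,(1+|\lambda|)^{-N}\max(1,\e^{-\re\lambda})\,|y|,
\qquad\lambda\in\Cc,\ y\in\operatorname{Ker}B^*.
\end{equation}
\item[{\rm(ii)}] Let $L_*$ be the operator (\ref{Lstar}), which depends only on $B$ and has the point
delays $0,1/r,\dots,1$. For every $L$ there is a set $\mathcal N\subset\Cc$ of Hausdorff dimension
zero with the following property. If $\sigma\notin\mathcal N$ and the system with the operator
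$L+\sigma L_*$ satisfies (\ref{H}), then for this system
\begin{equation}\label{nr}
\Tap=T_\infty=n/r .
\end{equation}
\item[{\rm(iii)}] The equalities (\ref{nr}) hold for almost every $L$. If $B$ is real, the space
$\mathcal V$ can be chosen to consist of real operators.
\end{enumerate}
For a delay interval of length $h$ the time $n/r$ becomes $nh/r$.
\end{thm}

In particular, for almost every retarded system and every $T>n/r$ there is $k$ with
$\mathcal D_k\subset\mathcal R_T$. In the setting of \cite{RS,RSB} the number $n/r$ is the mean of the
controllability indices, while $n_1$ may be as large as $n-r+1$. The theorem also covers neutral
operators with several incommensurate delays, the class proposed at the end of \cite{RSB}.

The method applies to any line of systems, so it can also be used when the structure of the delay
operator is prescribed.

\begin{thm}\label{line}
Fix $K,B$ and $L,L'\in\mathcal L$. For all $\sigma\in\Cc$ outside a set of Hausdorff dimension zero,
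the time $T_\infty(L+\sigma L')$ is either infinite or equal to
$\inf_{\tau\in\Cc}T_\infty(L+\tau L')$.
\end{thm}

The exceptional systems in Theorem~\ref{main} may nevertheless form a residual set.

\begin{thm}\label{baire}
Let $Kf=A_{-1}f(-1)$, where $(A_{-1},B)$ is a real controllable pair with controllability indices
$n_1\ge\dots\ge n_r$.
\begin{enumerate}
\item[{\rm(i)}] For every $L$ one has $\Tap\ge n_r$.
\item[{\rm(ii)}] For all $L$ in a residual subset of $\mathcal L$ one has $\Tap=n_r$ and
$T_\infty=n_1$.
\item[{\rm(iii)}] If $n_1>n_r$, then $\mathcal R_{n_1}=H^1$ for an open dense set of $L$.
If $n_1=n_r$, then $\mathcal R_{n_1}\ne H^1$ for every $L$.
\end{enumerate}
\end{thm}

Theorem~1.1 of \cite{RSB} asserts that exact controllability always fails at $T=n_1$. By (iii), this
is true for all $L$ only when the indices are equal. Section~\ref{sec:ex} contains an elementary
counterexample. The criterion of \cite{RS,RSB} and the equality $T_1=n_1$ are not affected.

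Let us indicate what is borrowed. The criterion (\ref{H}) follows readily from H\"ormander's theorem
on generators \cite{Hor,MS}, and the use of B\'ezout identities in distributions for such questions
is taken from Yamamoto \cite{Yam}. Liouville type obstructions to these identities appear in
\cite{PM}. The bound $T_\infty\ge n/r$ is a dimension count in the spirit of Landau \cite{La}. For
commensurate point delays the value $n/r$ is suggested by the fact that a generic polynomial matrix
has Sylvester matrices of full rank \cite{VD}.

For an arbitrary distributed delay no finite matrix is available, and below the time $n_1$ compact
perturbation arguments do not apply. Our main step, Theorem~\ref{pencil}, replaces the missing
determinant by an auxiliary function, constructed as in transcendence theory \cite{Si}. At the
frequency $\nu$ it is built from a polynomial whose degree in $\lambda$ is of order $\ln|\nu|$, the
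scale familiar from Ehrenpreis's division theory \cite{Eh}. Its degree in the parameter $\sigma$ is
\emph{bounded}, and this is why only finitely many derivatives are lost.

In Section~\ref{sec:eq} we pass to a convolution equation on an interval. Section~\ref{sec:pade}
contains the main step and the proof of Theorem~\ref{line}. Lower bounds for the time are obtained
in Section~\ref{sec:nec}, and the proof of Theorem~\ref{main} is completed in
Section~\ref{sec:suf}. Theorem~\ref{baire} is proved in Section~\ref{sec:one}, and
Section~\ref{sec:ex} gives an example.

\section{An equivalent convolution problem}\label{sec:eq}

We write $D=\mathrm d/\mathrm dt$ and $\widehat e(\lambda)=\int\e^{-\lambda t}e(t)\dd t$. Let
$\E[\alpha,\beta]$ be the space of distributions supported in $[\alpha,\beta]$, let
$\PW[\alpha,\beta]$ be the space of their transforms, and put
$H^s[\alpha,\beta]=H^s(\Rr)\cap\E[\alpha,\beta]$. The same symbols are used for vectors and matrices.

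By the Paley--Wiener--Schwartz theorem, if the quotient of an element of $\PW[\alpha,\beta]$ by a
polynomial is entire, then it lies in $\PW[\alpha,\beta]$. Hence, for any $k$, every
$e\in\E[\alpha,\beta]$ can be written as
\begin{equation}\label{dec}
e=\phi+D^jg,\qquad \phi\in C_c^\infty(\alpha,\beta),\quad g\in H^k[\alpha,\beta].
\end{equation}
It suffices to take $j$ large and to choose $\phi$ with $\widehat e-\widehat\phi=O(\lambda^j)$ at
zero. Cutting $\phi$ and $g$, we also get $\E[\alpha,\beta]=\E[\alpha,\gamma]+\E[\gamma,\beta]$ for
$\alpha<\gamma<\beta$.

Put $m=n-r$. Fix an $m\times n$ matrix $\Pi$ with kernel $\ran B$ and a right inverse $J$ of $\Pi$,
both real if $B$ is real. Define the matrix distribution $p\in\E[0,1]$ by
$$
(p*z)(t)=\Pi\big(\dot z(t)-K\dot z_t-Lz_t\big),\qquad P:=\widehat p=\Pi\Delta .
$$
For $T>1$ consider the bounded operator
$$
S_T:H_0^1(0,T-1;\Cc^n)\to L_2(0,T;\Cc^m),\qquad S_Tx=p*x,
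$$
where $x$ is extended by zero. It depends continuously on $L$ in the operator norm.

\begin{lem}\label{red}
One has $\mathcal D_k\subset\mathcal R_T$ if and only if $H_0^{k-1}(0,T)\subset\ran S_T$.
The set $\mathcal R_T$ is dense in $H^1$ if and only if $\ran S_T$ is dense in $L_2(0,T)$.
\end{lem}
\begin{proof}
Let $Z$ be the space of all $z\in H^1(-1,T)$ vanishing on $[-1,0]$. The map
$z\mapsto g=\dot z-K\dot z_t-Lz_t$ is an isomorphism of $Z$ onto $L_2(0,T;\Cc^n)$. Indeed, the last
two terms define a contraction of $\dot z$ in $L_2$ with a rapidly decreasing exponential weight.
This map commutes with differentiation. So $z\in H^k(-1,T)$ exactly when $g$, extended by zero, lies
in $H^{k-1}(-1,T)$. For such $z$, the condition $z_T\in\mathcal D_k$ means that $g^{(j)}(T)=0$ for
$j\le k-2$.

The maps $z\mapsto z_T$ and $z\mapsto\Pi g$ are bounded surjections of $Z$ onto $H^1$ and onto
$L_2(0,T;\Cc^m)$. Their kernels are $H_0^1(0,T-1)$ and the space of controlled trajectories. The sum
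$W$ of these kernels is therefore the preimage both of $\mathcal R_T$ and of $\ran S_T$, and both
density statements mean that $W$ is dense. The two maps send
$Z_k=\{z\in Z\cap H^k(-1,T):z_T\in\mathcal D_k\}$ onto $\mathcal D_k$ and onto $H_0^{k-1}(0,T)$.
So both inclusions mean that $Z_k\subset W$.
\end{proof}

We shall need the following notion for a matrix $p\in\E[0,h]$ of arbitrary size.

\begin{df}
Let $a>0$. The matrix $p\in\E[0,h]$ is $a$-surjective if $p*\E[0,a]=\E[0,a+h]$. The infimum of such
$a$ is denoted by $a(p)$.
\end{df}

By cutting and translation, an $a$-surjective matrix is $a'$-surjective for all $a'>a$. If $p$ is
$a$-surjective, then there are an integer $s\ge0$ and a constant $C$ such that
\begin{equation}\label{open}
\text{every }g\in L_2(0,a+h)\text{ equals }p*x\text{ with }x\in H^{-s}[0,a],\
\|x\|_{H^{-s}}\le C\|g\|.
\end{equation}
To see this, consider the Banach spaces of pairs $(x,g)\in H^{-s}[0,a]\times L_2(0,a+h)$ with
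$p*x=g$. Their projections cover $L_2(0,a+h)$. One of these projections is of second category, and
the open mapping theorem applies.

\begin{lem}\label{Ta}
For the system (\ref{sys}) one has $T_\infty=1+a(p)$.
\end{lem}
\begin{proof}
If $H_0^k(0,T)\subset\ran S_T$, then $p$ is $(T-1)$-surjective by (\ref{dec}).

Conversely, assume (\ref{open}) with $h=1$, and let $j=s+1$, $0<\eps<1$. Choose
$\phi\in C_c^\infty(0,\eps)$ with $\widehat\phi=1+O(\lambda^j)$ at zero, and put
$\widehat\theta=(1-\widehat\phi)/\lambda^j$. For $e\in H_0^j(0,a+1)$ write $e=p*x$ and $D^je=p*x'$
as in (\ref{open}). Then
$$
e=\phi*e+\theta*D^je=p*(\phi*x+\theta*x'),\qquad \phi*x+\theta*x'\in H^1[0,a+\eps].
$$
The same argument with $\phi\in C_c^\infty(-\eps,0)$ applies to $e\in H_0^j(\eps,a+1+\eps)$. These
two spaces span $H_0^j(0,a+1+\eps)$, so $T_{j+1}\le a+1+\eps$.
\end{proof}

\begin{lem}\label{cop}
For $p\in\E[0,h]$ and $P=\widehat p$ the following are equivalent:
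\begin{enumerate}
\item[{\rm(a)}] $a(p)<\infty$;
\item[{\rm(b)}] for some $b>0$ there are $v_+\in\E[0,b]$ and $v_-\in\E[-h-b,-h]$ with
$p*v_\pm=\delta_0I$;
\item[{\rm(c)}] $|P(\lambda)^*y|\ge c(1+|\lambda|)^{-N}\max(1,\e^{-h\re\lambda})|y|$ for some
$c,N>0$ and all $\lambda,y$.
\end{enumerate}
\end{lem}
\begin{proof}
Under (a), solve $p*x=\delta_0I$ and $p*x=\delta_{a+h}I$, and translate the second solution. This
gives (b). Under (b), take $a=2b+h$ and split $e\in\E[0,a+h]$ into $e_1\in\E[0,b+h]$ and
$e_2\in\E[b+h,a+h]$. Then $x=v_+*e_1+v_-*e_2$ lies in $\E[0,a]$ and $p*x=e$, which gives (a).
The bounds for $\widehat v_\pm$ in the half-planes $\pm\re\lambda\ge0$ show that (b) implies (c).

For the converse we use the following case of H\"ormander's theorem
(\cite{Hor}, \cite[Corollary~3.3]{MS}). If $f_1,\dots,f_l$ have compact support in $[0,\infty)$ and
$\sum|\widehat f_j(\lambda)|\ge c(1+|\lambda|)^{-N}$ on $\Cc$, then $\sum f_j*g_j=\delta_0$ for some
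distributions $g_j$ with compact support in $[0,\infty)$. By (c) and the Cauchy--Binet formula this
applies to the maximal minors of $p$, and Cramer's rule gives $v_+$. Applying the same argument to
$p(h-\cdot)$ gives $v_-$.
\end{proof}

A matrix with these properties will be called \emph{coprime}. For the system (\ref{sys}), condition
(c) is (\ref{H}). So the criterion in Theorem~\ref{main}(i) is proved. The next lemma allows us to
work modulo smoothing errors.

\begin{lem}\label{param}
Let $p\in\E[0,h]$ be coprime, $a,\eta>0$, $T=a+h$ and $W=p*\E[-\eta,a+\eta]$. Suppose that for every
$s\in\mathbb N$ there is a bounded operator $Q_s:L_2(0,T)\to H^s[-\eta,T+\eta]$ such that
$e-Q_se\in W$ for all $e$. Then $p$ is $(a+2\eta)$-surjective.
\end{lem}
\begin{proof}
Take a smooth function $\theta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[a,\infty)$. For
$e\in\E[-\eta,T+\eta]$ put
$$
e'=e-p*\big(\theta\,(v_+*e)\big)=p*\big((1-\theta)(v_+*e)\big),
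$$
$$
Re=e'-p*\big((1-\theta)(v_-*e')\big)=p*\big(\theta\,(v_-*e')\big).
$$
Comparing the two expressions in each line, we get $e'\in\E[0,T+\eta]$, $Re\in\E[0,T]$ and
$e-Re\in W$. So it suffices to prove that $\E[0,T]\subset W$.

The operator $R$ loses finitely many derivatives. Hence $RQ_s$ is compact in $L_2(0,T)$ for large
$s$. The range of $I-RQ_s$ lies in $W$ and has finite codimension in $L_2(0,T)$. By (\ref{dec}), the
$\Cc[D]$-module $\mathcal M=\E[0,T]/(W\cap\E[0,T])$ is then finitely generated.

For any $\lambda_0\in\Cc$ and $e\in\E[0,T]$ there is a vector $y$ with
$P(\lambda_0)y=\widehat e(\lambda_0)$, and then
\begin{equation}\label{root}
e-p*(y\delta_0)\in(D-\lambda_0)\,\E[0,T].
\end{equation}
Thus $(D-\lambda_0)\mathcal M=\mathcal M$ for all $\lambda_0$. By the structure theorem for finitely
generated modules over $\Cc[D]$, we get $\mathcal M=0$.
\end{proof}

\section{Hermite--Pad\'e approximation and pencils of systems}\label{sec:pade}

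\begin{thm}\label{pencil}
Let $p_0,q\in\E[0,h]$ be matrices of the same size, and let $p_0$ be $a$-surjective. There is a set
$\mathcal N\subset\Cc$ of Hausdorff dimension zero such that $a(q+\sigma p_0)\le a$ whenever
$\sigma\notin\mathcal N$ and $q+\sigma p_0$ is coprime.
\end{thm}

In this section $m$ is the number of rows, $T=a+h$ and $p_\sigma=q+\sigma p_0$. The construction
depends on integers $M,\kappa,\Lambda\ge2$ and on a frequency $\nu\in\mathbb Z$. We put
$$
\eps=T/M,\qquad \ell=\lceil\Lambda\ln|\nu|\rceil,\qquad \rho=\kappa\ell,\qquad
\zeta=(\lambda-\ii\nu)/\rho .
$$
All statements concern $|\nu|$ above a threshold, which may depend on all the other parameters.
In particular $\rho\le|\nu|$, so that
\begin{equation}\label{lz}
1+|\lambda|\le2|\nu|(1+|\zeta|).
\end{equation}

\medskip\noindent{\bf The auxiliary function.}
Let $e_0=(\delta_0I,\ \delta_\eps I,\ \dots,\ \delta_{T-\eps}I)$, a matrix of size $m\times mM$.
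Choose recursively $x_j\in\E[0,a]$ and $e_{j+1}\in\E[0,T]$ such that
$$
p_0*x_j=e_j,\qquad e_{j+1}=-q*x_j .
$$
They do not depend on $\sigma,\kappa,\Lambda,\nu$. Since $p_\sigma*x_j=\sigma e_j-e_{j+1}$, we have
\begin{equation}\label{tel}
\sigma^je_0-e_j=p_\sigma*y_j,\qquad y_j=\sum_{l<j}\sigma^{j-1-l}x_l\in\E[0,a].
\end{equation}
Put $d=m^2M\kappa$. There are scalar polynomials $\chi_0(\zeta),\dots,\chi_d(\zeta)$ of degree at
most $\ell$, not all zero, such that
$$
F=\sum_{j=0}^d\chi_j\widehat e_j
$$
vanishes at $\zeta=0$ to order at least $\rho$. Indeed, this imposes $m^2M\rho=d\ell$ linear
conditions on $(d+1)(\ell+1)$ coefficients. We normalize the largest modulus of a coefficient to be
one. With $\chi(\sigma,\zeta)=\sum_j\sigma^j\chi_j(\zeta)$, formula (\ref{tel}) gives
\begin{equation}\label{chi}
\chi\,\widehat e_0=F+\widehat p_\sigma Y,\qquad Y=\sum_{j=0}^d\chi_j\widehat y_j\in\PW[0,a].
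\end{equation}
For $|\zeta|\le1$ we have $|F|\le|\nu|^N\e^{T\rho}$, with $N$ independent of $\Lambda$ and $\nu$.
The Schwarz lemma yields
\begin{equation}\label{small}
|F|\le|\nu|^N\e^{-\rho}\qquad\text{for }|\zeta|\le\gamma:=\e^{-T-1}.
\end{equation}

\medskip\noindent{\bf The exceptional set.}
Call a polynomial \emph{normalized} if it is a product, possibly empty, of factors
$(\zeta-\alpha)/(1+|\alpha|)$. The moduli of its coefficients have sum at most one. So a polynomial
which has a coefficient of modulus $c>0$ is a normalized one multiplied by a constant of modulus at
least $c$.

Write $\chi=\sum_lc_l(\sigma)\zeta^l$. Choose $l$ such that the polynomial $c_l$ has a coefficient of
modulus one, and let $Z_\nu$ be the set of its zeros. It has at most $d$ points. For
$\beta\in\mathbb N$ let $\mathcal N_\beta$ be the set of $\sigma$ such that, for some triple
$(M,\kappa,\Lambda)$,
$$
\operatorname{dist}(\sigma,Z_\nu)<|\nu|^{-\beta}\quad\text{for infinitely many }\nu .
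$$
There are countably many triples, and $\sum_\nu d\,|\nu|^{-\beta t}<\infty$ for $t>1/\beta$. Hence
$\dim\mathcal N_\beta\le1/\beta$, and $\mathcal N=\bigcap_\beta\mathcal N_\beta$ has dimension zero.

From now on we fix $\beta$ and $\sigma\notin\mathcal N_\beta$ such that $p=p_\sigma$ is coprime, and
we write $P=\widehat p$. We also fix $M$. Since
$|\sigma-\alpha|/(1+|\alpha|)\ge\min(1,|\sigma-\alpha|)/(2+|\sigma|)$, we have
$|c_l(\sigma)|\ge|\nu|^{-\beta d-1}$. Consequently
\begin{equation}\label{low}
\chi(\sigma,\zeta)=\varkappa_\nu\,\pi(\zeta),\qquad|\varkappa_\nu|\ge|\nu|^{-\beta d-1},
\end{equation}
where $\pi$ is normalized and has degree at most $\ell$.

\medskip\noindent{\bf Three lemmas.}
A family of functions $G$, indexed by $(\kappa,\Lambda,\nu)$, will be called \emph{moderate} if on the
imaginary axis
\begin{equation}\label{mod}
|G|\le|\nu|^N\big(\kappa(1+|\zeta|)\big)^{C\ell},
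\end{equation}
where the integer $C$ is independent of $\kappa,\Lambda,\nu$, and the integer $N$ is independent of
$\Lambda,\nu$. Sums and products of moderate families are moderate. By (\ref{lz}) and (\ref{low}), the
families $P,\widehat e_0,F,Y,\pi$ and $1/\varkappa_\nu$ are moderate. Here we use that the orders of
$e_j,y_j$, $j\le d$, do not depend on $\Lambda,\nu$, and so are less than $\ell$ for large $|\nu|$.

Let $G\in\PW[0,b]$ be moderate, with $b$ fixed. Then (\ref{mod}) holds, with a larger $C$, in the
whole half-plane $\re\zeta\ge-1/\kappa$, that is, for $\re\lambda\ge-\ell$. This follows from the
Phragm\'en--Lindel\"of principle, applied to $G/(1+\zeta)^{C\ell}$ in the right half-plane and to
$\e^{b\lambda}G/(1-\zeta)^{C\ell}$ in the left one, because $\e^{b\ell}\le\kappa^{2b\ell}$. We also
note that $|1+\zeta|\ge(1+|\zeta|)/3$ for $\re\zeta\ge-1/2$.

\begin{lem}\label{div}
Let $G\in\PW[0,T]$ be moderate and have $m$ rows, and let $\pi$ be any family of normalized
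polynomials of degree at most $\ell$. Then $G=PX+\pi G_1$ with moderate $X\in\PW[0,a]$ and
$G_1\in\PW[0,T]$.
\end{lem}
\begin{proof}
Suppose first that all zeros $\alpha$ of $\pi$ satisfy $\re\alpha\ge0$. On the line
$\Gamma=\{\re\zeta=-1/\kappa\}$ we have $|\zeta-\alpha|\ge1/\kappa$, whence
$$
1+|\alpha|\le1+|\zeta|+|\zeta-\alpha|\le2\kappa(1+|\zeta|)\,|\zeta-\alpha| .
$$
Let $\Phi=\widehat v_+G$, with $v_+$ from Lemma~\ref{cop}, so that $P\Phi=G$. Choose $N,C$ such that
the bound (\ref{mod}) holds for $\Phi$ in $\re\zeta\ge-1/\kappa$ and for $\Phi/\pi$ on $\Gamma$. Put
$$
j=C\ell+2,\qquad\Psi=\frac{\Phi}{(1+\zeta)^j\pi(\zeta)} .
$$
This function is meromorphic in $\re\zeta\ge-1/\kappa$ and is $O(|\zeta|^{-2})$ at infinity there.
Let $R$ be the sum of its principal parts at the zeros of $\pi$, and let $U=\Psi-R$.

To the right of $\Gamma$ the function $U$ is given by its Cauchy integral over $\Gamma$. The term $R$
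does not contribute to this integral, since it is holomorphic to the left of $\Gamma$ and vanishes at
infinity. Hence on the imaginary axis
$$
|U|\le\frac{\kappa}{6}\int_\Gamma|\Psi|\,|\mathrm d\zeta|\le|\nu|^N\kappa^{C\ell+1}3^j,
$$
so $U$ is moderate. Put
$$
X=(1+\zeta)^j\pi R=\Phi-(1+\zeta)^j\pi U,\qquad G_1=(G-PX)/\pi .
$$
Then $X$ is a polynomial and is moderate. To the right of $\Gamma$ we have $G_1=(1+\zeta)^jPU$. So
$G_1$ is entire and moderate. It lies in $\PW[0,T]$ because $G-PX$ does.

If all zeros satisfy $\re\alpha<0$, we apply the preceding case to
$$
\e^{-T\lambda}\overline{G(-\bar\lambda)},\qquad \e^{-h\lambda}\overline{P(-\bar\lambda)},\qquad
\pm\overline{\pi(-\bar\zeta)},
$$
and reflect back. This reflection preserves coprimeness and moduli on the imaginary axis. Now $X$ is
a polynomial multiplied by $\e^{-a\lambda}$. In general $\pi$ is a product of two polynomials of these
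two kinds, and we divide by them in turn.
\end{proof}

\begin{lem}\label{cut}
Let $G\in\PW[0,T]$ be moderate and have $m$ rows. Then $G=\widehat e_0H$ with a moderate
$H\in\PW[0,\eps]$.
\end{lem}
\begin{proof}
Take $N,C$ from (\ref{mod}) and $j=C\ell+2$. The function $G/(1+\zeta)^j$ is holomorphic and
$O(|\zeta|^{-2})$ in the right half-plane. So it is the transform of a continuous function $g$
supported in $[0,\infty)$, and the inversion formula gives $|g|\le\rho|\nu|^N\kappa^{C\ell}3^j$.

For $0\le l\le M-2$ let $G_l$ be $(1+\zeta)^j$ times the transform of
$g\mathbf 1_{[l\eps,(l+1)\eps]}$. Let $G_{M-1}=G-\sum_{l\le M-2}G_l$. All these functions are
moderate. The last one lies in $\PW[0,T]$, and it is the transform of a linear combination of
derivatives of $g\mathbf 1_{[T-\eps,\infty)}$. Thus $G_l\in\PW[l\eps,(l+1)\eps]$ for all $l$. We take
for $H$ the block column with the blocks $\e^{l\eps\lambda}G_l$.
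\end{proof}

\begin{lem}\label{part}
Put $c_0=\eps\gamma/50<1$, and let $\kappa,\Lambda,s$ be given. For every sufficiently large $\nu_0$
there are scalar functions $\psi_*$ and $\psi_\nu$, $|\nu|\ge\nu_0$, in $\PW[-\eps,\eps]$ such that on
the imaginary axis
$$
\psi_*+\sum_{|\nu|\ge\nu_0}\psi_\nu=1,\qquad\psi_*=O(|\lambda|^{-s-1}),\qquad|\psi_\nu|\le1,
$$
$$
|\psi_\nu|\le4\big(\e(1+|\zeta|)\big)^{-c_0\rho}\quad\text{for }|\zeta|\ge\gamma .
$$
\end{lem}
\begin{proof}
Let $l=l_\nu=\lfloor c_0\rho\rfloor$ and
$$
\phi_\nu(\xi)=b_\nu\left(\frac{\sin(\eps\xi/2l)}{\eps\xi/2l}\right)^{2l},\qquad
\Theta_\nu(\xi)=\int_{\xi-\nu}^\infty\phi_\nu(x)\dd x,
$$
where $b_\nu$ makes the integral of $\phi_\nu$ over $\Rr$ equal to one. The power is at least $1/2$
for $|\xi|\le1/\eps$, so $b_\nu\le\eps$. The function $\Theta_\nu$ is entire of exponential type at
most $\eps$. For real $\xi$ it satisfies $0\le\Theta_\nu\le1$ and
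\begin{equation}\label{step}
|\Theta_\nu(\xi)-\mathbf 1_{\{\xi<\nu\}}|\le2\left(\frac{2l}{\eps|\xi-\nu|}\right)^{2l-1}.
\end{equation}
Put $\psi_\nu(\ii\xi)=\Theta_{\nu+1}(\xi)-\Theta_\nu(\xi)$ and
$\psi_*(\ii\xi)=\Theta_{\nu_0}(\xi)-\Theta_{1-\nu_0}(\xi)$. By (\ref{step}) the sum telescopes to one,
and $\psi_*$ has the required decay if $\nu_0$ is large.

Let $|\zeta|\ge\gamma$ and let $|\nu|$ be large. Since $l_{\nu+1}/l_\nu\to1$, both for $\nu$ and for
$\nu+1$ the exponent in (\ref{step}) is at least $c_0\rho$ and the base is at most
$8c_0/(\eps|\zeta|)\le1/(\e(1+|\zeta|))$. The two indicator functions coincide there. This gives the
last estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pencil}]
Apply Lemma~\ref{div} to $\widehat e_0$ and to the polynomial $\pi$ from (\ref{low}). Then apply
Lemma~\ref{cut} to $G_1/\varkappa_\nu$. We obtain $\widehat e_0=PX+\chi\widehat e_0H$. By (\ref{chi}),
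\begin{equation}\label{loc}
\widehat e_0=PX_\nu+E_\nu,\qquad X_\nu=X+YH\in\PW[0,a+\eps],\quad E_\nu=FH\in\PW[0,T+\eps].
\end{equation}
Both $X_\nu$ and $E_\nu$ satisfy (\ref{mod}) with some $N,C$. By (\ref{small}) we may choose these
constants so that, for $|\zeta|\le\gamma$, the bound for $E_\nu$ holds with the extra factor
$\e^{-\rho}$.

Let $s\in\mathbb N$ be given. Since $C$ and $c_0$ do not depend on $\kappa$, we can fix $\kappa$ such
that
$$
c_0\kappa\ge C+1,\qquad(2\kappa)^{C+1}\e^{-c_0\kappa}\le\e^{-1}.
$$
This determines $N$, and we then fix $\Lambda=N+s+3$. Considering separately $|\zeta|\le\gamma$ and
$|\zeta|\ge\gamma$, we get on the imaginary axis
$$
|\psi_\nu E_\nu|\le4|\nu|^N\e^{-\ell}(1+|\zeta|)^{-\ell}\le4|\nu|^{-s-3}(1+|\zeta|)^{-\ell},
$$
$$
|\psi_\nu X_\nu|\le|\nu|^{N'}(1+|\zeta|)^{-\ell},
$$
with some $N'$ independent of $\nu$. Take $\nu_0$ large. By (\ref{lz}),
$\sum|\psi_\nu E_\nu|=O((1+|\lambda|)^{-s-1})$. The sum $\sum|\psi_\nu X_\nu|$ is polynomially
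bounded. Indeed, the terms with $|\nu|\le2|\lambda|$ contribute $O((1+|\lambda|)^{N'+1})$. In the other
terms $|\zeta|\ge|\nu|^{1/2}$, so they are at most $|\nu|^{N'-\ell/2}$.

Multiply (\ref{loc}) by $\psi_\nu$ and sum. The series converge in the space of tempered
distributions, so the conditions on the supports are preserved. We obtain
$$
e_0=p*x+f,\qquad x\in\E[-\eps,a+2\eps],\quad f\in H^s[-\eps,T+2\eps],
$$
where $\widehat x=\sum\psi_\nu X_\nu$ and $\widehat f=\psi_*\widehat e_0+\sum\psi_\nu E_\nu$.

Every $e\in L_2(0,T)$ is uniquely of the form $e_0*g$ with $g\in L_2(0,\eps)$. The operators
$Q_se=f*g$ satisfy the hypothesis of Lemma~\ref{param} with $\eta=3\eps$. Hence $a(p)\le a+6T/M$.
Since $M$ was arbitrary, $a(p)\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{line}]
The operator $L+\sigma L'$ corresponds to a matrix $p+\sigma q$. We may assume that the infimum is
finite. By Lemma~\ref{Ta} there are $\tau_j$ and $a_j$ such that $p+\tau_jq$ is $a_j$-surjective and
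$1+a_j$ tends to the infimum. For $\sigma\ne\tau_j$, the matrix $p+\sigma q$ is a nonzero multiple of
$q+(\sigma-\tau_j)^{-1}(p+\tau_jq)$. We apply Theorem~\ref{pencil} for each $j$. Sets of dimension
zero are preserved by fractional linear maps and by countable unions.
\end{proof}

\section{Necessary conditions on the time}\label{sec:nec}

We return to the matrix $p$ of the system (\ref{sys}). For smooth $f:\Rr\to\Cc^m$ one has
\begin{equation}\label{dual}
\int_0^Tf(T-t)^\top(S_Tx)(t)\dd t=\int_0^{T-1}(p^\top*f)(T-t)^\top x(t)\dd t .
\end{equation}
So obstacles to controllability come from solutions of $p^\top*f=0$ on $(1,T)$. For $T<n/r$ this
equation always has very good approximate solutions.

\begin{lem}\label{quasi}
Let $1<T<n/r$. For large $R$ there are $f_R\in C^\infty(\Rr;\Cc^m)$ and
$e_R\in C_c^\infty(0,T;\Cc^m)$ such that, for every $k\in\mathbb N$,
$$
\int f_R^\top e_R\dd t\ge1,\qquad\|e_R\|_{H^k}=O(R^k),\qquad\|p^\top*f_R\|_{L_2(1,T)}=O(R^{-k}).
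$$
\end{lem}
\begin{proof}
The hypothesis means that $n(T-1)<mT$. Choose $b<T$, $b'>T-1$ and $\eta>0$ with $nb'(1+\eta)<mb$. Let
$\theta$ be a smooth function equal to one on $[1,T]$ and supported inside an interval $I$ of
length $b'$.

The $b$-periodic trigonometric polynomials $f$ with values in $\Cc^m$ and frequencies in $[-R,R]$ form
a space of dimension $mbR/\pi+O(1)$. Require that the Fourier coefficients of $\theta\,(p^\top*f)$ on
$I$ vanish at all frequencies $|\xi|\le(1+\eta)R$. These are $nb'(1+\eta)R/\pi+O(1)$ linear
conditions. For large $R$ they have a solution $f_R$ with $L_2$ norm one on a period.

The function $p^\top*f_R$ is a trigonometric polynomial with frequencies in $[-R,R]$, and the moduli
of its coefficients have sum $O(R^2)$. So the remaining Fourier coefficients of $\theta\,(p^\top*f_R)$
are $O(R^2(|\xi|-R)^{-j})$ for every $j$. This gives the last estimate. Finally, put
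$e_R=\theta_0\overline{f_R}$, where $\theta_0\in C_c^\infty(0,T)$ is nonnegative and equals one on an
interval of length $b$.
\end{proof}

\begin{thm}\label{nec}
Let $1<T<n/r$.
\begin{enumerate}
\item[{\rm(a)}] No space $\mathcal D_k$ is contained in $\mathcal R_T$.
\item[{\rm(b)}] Suppose that there are $s,C$ such that every $g\in L_2(1,T;\Cc^n)$ is the restriction
of some $p^\top*f$ with $\|f\|_{H^{-s}(\Rr)}\le C\|g\|$. Then $\Tap\ge T$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Otherwise Lemma~\ref{red} and the open mapping theorem give $e_R(T-\cdot)=S_Tx_R$ with
$\|x_R\|=O(R^k)$. Take $f=f_R$ and $x=x_R$ in (\ref{dual}). The left-hand side is at least one, and the
right-hand side tends to zero.

(b) Choose $\widetilde f_R$ such that $p^\top*\widetilde f_R=p^\top*f_R$ on $(1,T)$ and
$\|\widetilde f_R\|_{H^{-s}}=O(R^{-s-1})$. For large $R$ the distribution $f=f_R-\widetilde f_R$ does
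not annihilate $e_R$. So it is nonzero on $(0,T)$, and $p^\top*f=0$ on $(1,T)$. Convolve $f$ with an
approximate identity supported in $(-\eps,0)$. For all small $\eps$ the result is smooth, is nonzero on
$(0,T-\eps)$ and solves the same equation on $(1,T-\eps)$. By (\ref{dual}), $\ran S_{T-\eps}$ is not
dense.
\end{proof}

Part (a) completes the proof of Theorem~\ref{main}(i).

\section{Sufficiency for almost every system}\label{sec:suf}

To apply Theorem~\ref{pencil} we need one matrix for which the bound $n/r$ is attained. Define the
$m\times n$ matrix $p_*\in\E[0,1]$ and the operator $L_*\in\mathcal L$ by
\begin{equation}\label{Lstar}
(p_**z)_i(t)=\sum_{j=0}^r(-1)^j\binom rj z_{i+j}\Big(t-\frac jr\Big),\quad1\le i\le m,\qquad
L_*z_t=J(p_**z)(t),
\end{equation}
where $z_{i+j}$ denotes a component of $z$. Put $\tau=n/r$.

\begin{lem}\label{model}
The matrix $p_*$ is $(\tau-1)$-surjective, and
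\begin{equation}\label{tr}
p_*^\top*\E[0,\tau]+\E[0,1]+\E[\tau,\tau+1]=\E[0,\tau+1].
\end{equation}
\end{lem}
\begin{proof}
The transform $P_*$ of $p_*$ is a polynomial of degree $r$ in $\omega=\e^{-\lambda/r}$. Let
$\mathcal P_l$ be the space of polynomials in $\omega$ of degree less than $l$. We claim that
multiplication by $P_*$ is a bijection of $\mathcal P_m^n$ onto $\mathcal P_n^m$.

The dimensions agree, so let $P_*x=0$. Then the $r$th differences of the sequence $\omega^ix_i$,
$1\le i\le n$, vanish. Hence the coefficient of $\omega^l$ in $\omega^ix_i$ is a polynomial in $i$ of
degree less than $r$. It can be nonzero only if $l-m<i\le l$. So it has at least $n-m=r$ zeros and
vanishes identically. This proves the claim.

Every element of $\E[0,\tau]$ is of the form $\sum_{l=0}^{n-1}\delta_{l/r}*g_l$ with
$g_l\in\E[0,1/r]$. The claim therefore gives $(m/r)$-surjectivity, and $m/r=\tau-1$.

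Next, pair $f\in\mathcal P_n^m$ with $x\in\mathcal P_m^n$ by taking the coefficient of $\omega^{n-1}$
in $f^\top P_*x$. By the claim this pairing is nondegenerate. Hence the coefficients of
$\omega^r,\dots,\omega^{n-1}$ in $P_*^\top f$ can be prescribed arbitrarily. After convolution with
$\E[0,1/r]$ these powers give $\E[1,\tau]$. The lower powers contribute to $\E[0,1]$ and the higher
ones to $\E[\tau,\tau+1]$. This proves (\ref{tr}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The operator $L+\sigma L_*$ corresponds to $p_\sigma=p-\sigma p_*$. By Lemmas~\ref{Ta}, \ref{cop},
\ref{model} and Theorem~\ref{pencil}, outside a set of dimension zero the condition (\ref{H}) implies
$T_\infty\le\tau$.

For the lower bound we apply Theorem~\ref{pencil} once more, with $h=\tau$ and $a=1$, to the pencil
$$
\widetilde p_\sigma=\big(p_\sigma^\top,\ \delta_{1/r}*p_\sigma^\top,\ \dots,\
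\delta_{m/r}*p_\sigma^\top,\ \sigma\delta_0I,\ \sigma\delta_\tau I\big)\in\E[0,\tau].
$$
The coefficient of $\sigma$ is $1$-surjective by (\ref{tr}). For $\sigma\ne0$ the last two blocks show
that $\widetilde p_\sigma$ is coprime. Hence, outside a set of dimension zero, $\widetilde p_\sigma$ is
$(1+\eps)$-surjective for all $\eps>0$. The last two blocks contribute nothing on the interval
$(1+\eps,\tau)$. So (\ref{open}) and a translation give the hypothesis of Theorem~\ref{nec}(b) for
$p_\sigma$ and $T=\tau-\eps$. Thus $\Tap\ge\tau$. Since $\Tap\le T_\infty$ by Lemma~\ref{red}, we
obtain (\ref{nr}).
\end{proof}

It remains to secure (\ref{H}). For real $m\times n$ matrices $C=(C_1,\dots,C_4)$ put
$$
L_Cf=J\int_{-1}^0\Big[\e^\theta\big(C_1f(\theta)+C_2f'(\theta)\big)
+\e^{-\theta}\big(C_3f(\theta)+C_4f'(\theta)\big)\Big]\dd\theta .
$$

\begin{lem}\label{gen}
For every $L$, the system with the operator $L+L_C$ satisfies (\ref{H}) for almost all
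$C\in\Rr^{4mn}$.
\end{lem}
\begin{proof}
The matrix $P$ is replaced by
$$
P_C=P-g_+(C_1+\lambda C_2)-g_-(C_3+\lambda C_4),\qquad
g_\pm(\lambda)=\frac{1-\e^{-(\lambda\pm1)}}{\lambda\pm1}.
$$
For $\pm\re\lambda\ge-1/2$ we have $|g_\pm|\ge c(1+|\lambda|)^{-1}\max(1,\e^{-\re\lambda})$. We treat
the right half-plane. The left one is treated in the same way with $g_-$, $C_3$, $C_4$.

Fix $C_3,C_4$, and let $(C_1,C_2)$ range over a bounded cube $\Omega$. Then
$-P_C/g_+=G(\lambda)+C_1+\lambda C_2$, where $G$ and $G'$ are $O((1+|\lambda|)^2)$ for
$\re\lambda\ge0$. Let $s(\lambda)$ be the least of the $m$ singular values of this matrix. We have to
bound it from below by a power of $1+|\lambda|$.

Fix $\lambda$ with imaginary part $y\ne0$. If $s(\lambda)<\delta$, then one row lies within
$\sqrt m\,\delta$ of the span of the other rows. This span has codimension at least $r+1\ge2$. An
orthonormal pair in its orthogonal complement has a $2\times2$ minor of modulus at least $1/n$. So two
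entries of the row in question, selected according to the other rows, are confined to discs of radius
$O(\delta)$ once all remaining entries are fixed.

The set of bounded real pairs $(c_1,c_2)$ for which $c_1+\lambda c_2$ lies in such a disc has measure
$O(\delta\min(1,\delta/|y|))=O(\delta^{4/3}|y|^{-1/3})$. By Fubini's theorem, the subset of $\Omega$
where $s(\lambda)<\delta$ has measure $O(\delta^{8/3}|y|^{-2/3})$. Hence
$\int_\Omega s(\lambda)^{-5/2}=O(1+|y|^{-2/3})$. For almost all $(C_1,C_2)$ it follows that the area
integral
$$
\iint_{\re\lambda>0}s(\lambda)^{-5/2}(1+|\lambda|)^{-3}
$$
is finite.

Fix such a pair, and let $\re\lambda_0\ge0$ and $s(\lambda_0)<\delta\le1$. Then $s<2\delta$ on a
half-disc of radius $c\delta(1+|\lambda_0|)^{-2}$ centred at $\lambda_0$. So
$\delta^{-1/2}(1+|\lambda_0|)^{-7}$ is bounded by a constant, and
$s(\lambda_0)\ge c'(1+|\lambda_0|)^{-14}$.
\end{proof}

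\begin{proof}[Proof of Theorem~\ref{main}(iii)]
We first check measurability. Let $\iota_k$ be the embedding of $H_0^k(0,T)$ into $L_2(0,T)$. By
Douglas's lemma \cite{Do}, $H_0^k(0,T)\subset\ran S_T$ if and only if $L$ belongs, for some
$j\in\mathbb N$, to the closed set
\begin{equation}\label{Fset}
\mathcal F_{T,k,j}=\{L:\|\iota_k^*f\|\le j\|S_T^*f\|\text{ for all }f\}.
\end{equation}
The range of $S_T$ is dense if and only if $L$ belongs to all the open sets
\begin{equation}\label{Gset}
\mathcal G_{T,e,\eta}=\{L:\operatorname{dist}(e,\ran S_T)<\eta\},
\end{equation}
where $\eta>0$ is rational and $e$ runs over a countable subset of $C_c^\infty(0,T)$ dense in $L_2$.
It is enough to consider rational $T$. So $T_\infty$ and $\Tap$ are Borel functions of $L$.

Let $\mathcal V=\{\sigma L_*+L_C:\sigma\in\Rr,\ C\in\Rr^{4mn}\}$ and fix $L$. The set of $(\sigma,C)$
for which $T_\infty(L+\sigma L_*+L_C)=\infty$ has null sections for fixed $\sigma$, by
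Lemma~\ref{gen}. The set where this time is finite and (\ref{nr}) fails has null sections for fixed
$C$, by part (ii). Fubini's theorem completes the proof.
\end{proof}

\section{One neutral delay: the residual case}\label{sec:one}

Here we prove Theorem~\ref{baire}. As in \cite{RSB}, we first simplify the neutral matrix by a
feedback and a change of coordinates. Replacing $A_{-1}$ by $A_{-1}+BF$ does not change $p$. So we may
assume (see \cite{Wo}) that $A_{-1}$ is block diagonal, that its blocks are the cyclic permutation
matrices of sizes $n_1,\dots,n_r$ with ones on the superdiagonal, and that $\Pi$ deletes the last
coordinate of each block.

Let $\omega=\e^{-\lambda}$, and let $p^0$ be the distribution with the transform
$P^0=\Pi(I-\omega A_{-1})$. On the $i$th block, $P^0$ acts by
$x\mapsto(x_j-\omega x_{j+1})_{1\le j<n_i}$. Its polynomial null vectors are the multiples of
$(\omega^{n_i-1},\dots,\omega,1)^\top$. Counting dimensions, we see that the induced map
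\begin{equation}\label{syl}
\mathcal P_l^{n_i}\to\mathcal P_{l+1}^{n_i-1}
\end{equation}
is injective exactly when $l\le n_i-1$ and surjective exactly when $l\ge n_i-1$. Therefore convolution
with $p^0$, acting from $L_2(0,l)$ to $L_2(0,l+1)$, is bounded below for $l=n_r-1$ and is onto for
$l=n_1-1$. Moreover,
\begin{equation}\label{comp}
S_Tx=p^0*\dot x-\Pi Lx_t,
\end{equation}
where the second term is a compact operator, being an integral operator with a square integrable
kernel applied to $(x,\dot x)$.

\begin{proof}[Proof of Theorem~\ref{baire}(i)]
Let $1<T<n_r$. By (\ref{comp}), $S_T$ is a compact perturbation of an operator bounded below, so its
range is closed. If it were dense, we would have $T_1\le T<n/r$, contrary to Theorem~\ref{main}(i).
\end{proof}

Let $\mathcal U$ be the set of $L$ satisfying (\ref{rank}). By \cite{RS,RSB}, $T_1=n_1$ on
$\mathcal U$, and $\mathcal U$ is the set where $S_{n_1+1}$ is onto. So it is open. It is dense by
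Lemma~\ref{gen}.

\begin{lem}\label{rat}
There is a dense set $\mathcal L_0\subset\mathcal L$ such that for $L\in\mathcal L_0$ one has
$P=P^0V$, where $V(\lambda)$ is a rational $n\times n$ matrix with $\det V\not\equiv0$.
\end{lem}
\begin{proof}
The matrix $A_{-1}$ is unitary. Hence the functions $\e^{-\alpha\theta}y$ with $A_{-1}y=\e^\alpha y$
span a dense subspace of $L_2(-1,0;\Cc^n)$. Let $\mathcal L_0$ consist of the operators for which
$A_2=0$ and the columns of $A_3$ lie in this subspace. It is dense, because $L_2$ is dense in the dual
of $H^1$. Since
$$
\int_{-1}^0\e^{(\lambda-\alpha)\theta}y\dd\theta=(I-\omega A_{-1})\frac{y}{\lambda-\alpha},
$$
we get $\Delta=(I-\omega A_{-1})V$ with a rational matrix $V=\lambda I+O(1/\lambda)$.
\end{proof}

For $L\in\mathcal L_0$ we fix a nonzero scalar polynomial $d(\lambda)$ such that $dV$ and $dV^{-1}$
are polynomial matrices.

\begin{proof}[Proof of Theorem~\ref{baire}(ii)]
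Let $L\in\mathcal L_0$ and $n_1-1<T<n_1$. The map (\ref{syl}) with $i=1$ and $l=n_1-2$ is not onto.
Hence there are $y_0,\dots,y_{n_1-2}\in\Cc^m$, not all zero, such that
$f=\sum_jy_j\phi(\cdot-j)$ annihilates $p^0*\E[0,T-1]$ for every $\phi\in C_c^\infty(T-n_1+1,1)$.
Take $\phi\ne0$. Since $d(D)(p*x)=p^0*(dV)(D)x$, the nonzero function $d(-D)f\in C_c^\infty(0,T)$
annihilates $\ran S_T$. So for these $T$ the closed sets (\ref{Fset}) do not meet $\mathcal L_0$, and
they are nowhere dense. It follows that $T_\infty\ge n_1$ on a residual set. On $\mathcal U$ we have
$T_\infty\le n_1$.

In view of (i), it remains to show that the sets (\ref{Gset}) are dense for $T>n_r$. Let
$L\in\mathcal L_0\cap\mathcal U$, $e\in C_c^\infty(0,T)$ and $\eta>0$. Choose $T'\in(n_r,T)$ such that
$e\in\E[0,T']$. The matrix $p$ is coprime. Applying (\ref{root}) repeatedly, we write
$e=p*x_1+d(D)^2e_1$, where $x_1$ is supported at zero and $e_1\in\E[0,T']$. Split $v_+*e_1$ into
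$x_2\in\E[0,T'-1]$ and a distribution supported in $[T'-1,\infty)$. Then $e_2=e_1-p*x_2$ lies in
$\E[T'-1,T']$, and
$$
e=p*x+d(D)^2e_2,\qquad x\in\E[0,T'-1].
$$
Choose $\phi\in C_c^\infty(0,T-T')$ with $\|\phi*e-e\|<\eta$. Approximating $e_2$ in a negative Sobolev
norm, we find $g\in C_c^\infty(0,1;\Cc^m)$ such that
\begin{equation}\label{near}
\big\|\phi*\big(p*x+d(D)^2\delta_{T'-1}*g\big)-e\big\|<\eta .
\end{equation}

Let $w=(0,\dots,0,\omega^{n_r-1},\dots,\omega,1)^\top$, so that $P^0w=0$. Let $c$ be the coordinate row
with $cw=\omega^{n_r-1}$. Define $z$ and $q$ by
$$
\widehat z=\e^{-(T'-n_r)\lambda}\,\widehat\phi\;(dV^{-1})\,w,\qquad
\widehat q=\widehat g\;c\,(dV).
$$
Then $z\in C_c^\infty(0,T-1)$, $q\in C_c^\infty(0,1)$, and
$$
p*z=0,\qquad q*z=\phi*d(D)^2\delta_{T'-1}*g .
$$
The matrix $p+\sigma q$ corresponds to a perturbation of $A_3$ which tends to zero with $\sigma$. For
$\sigma\ne0$,
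$$
(p+\sigma q)*(\phi*x+z/\sigma)=\phi*p*x+q*z+\sigma\,q*\phi*x .
$$
By (\ref{near}), the perturbed operator lies in $\mathcal G_{T,e,\eta}$ for all small $\sigma\ne0$.
Since $\mathcal L_0\cap\mathcal U$ is dense, so is $\mathcal G_{T,e,\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{baire}(iii)]
Differentiation maps $H_0^1(0,n_1-1;\Cc^n)$ isomorphically onto a subspace of codimension $n$ in $L_2$.
By (\ref{comp}), the range of $S_{n_1}$ is therefore closed and of finite codimension for every $L$.
If $n_1>n_r$, this range is dense for a residual set of $L$, by (ii). So $S_{n_1}$ is onto for a dense
set of $L$, and surjectivity is an open condition. If $n_1=n_r$, convolution with $p^0$ is a bijection
of $L_2(0,n_1-1)$ onto $L_2(0,n_1)$. Then $S_{n_1}$ is a Fredholm operator of index $-n$ and is not
onto.
\end{proof}

\section{Example}\label{sec:ex}

Let $n=3$, $r=2$, $0<\vartheta<1$, and
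$$
\dot z_1(t)=\dot z_2(t-1)+z_3(t-\vartheta),\qquad\dot z_2=u_1,\qquad\dot z_3=u_2 .
$$
The controllability indices are $n_1=2$ and $n_2=1$. With $a=T-1$ we have
$$
(S_Tx)(t)=\dot x_1(t)-x_3(t-\vartheta)-\dot x_2(t-1),\qquad x_j\in H_0^1(0,a).
$$
Thus $\ran S_T$ is the sum of three spaces: the functions with zero integral in $L_2(0,a)$, the space
$H_0^1(\vartheta,\vartheta+a)$, and the functions with zero integral in $L_2(1,1+a)$.

Let $T=2$ and $e\in L_2(0,2)$. Subtracting from $e$ a suitable element of
$C_c^\infty(\vartheta,\vartheta+1)$, we make its integrals over $(0,1)$ and over $(1,2)$ vanish. So
$S_2$ is onto, and the system is exactly controllable at the time $T=n_1=2$.

If $a<\max(\vartheta,1-\vartheta)$, the three intervals leave a gap in $(0,T)$, and the range is not
dense. If $a>\max(\vartheta,1-\vartheta)$, the middle interval overlaps the other two. A partition of
unity, followed by a correction of the two integrals on the overlaps, then shows that
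$H_0^1(0,T)\subset\ran S_T$. Hence
$$
T_1=2,\qquad T_2=T_\infty=\Tap=1+\max(\vartheta,1-\vartheta).
$$
For $\vartheta=1/2$ one additional derivative of the target lowers the critical time from $n_1=2$ to
$n/r=3/2$.

If $\dot z_2(t-1)$ is replaced by $z_2(t-1)$, the system becomes retarded and $T_1=\infty$. The same
argument shows that the other three times do not change.

\subsection*{Conclusion}

For almost every lower order delay operator, smooth compatible states are reached exactly at any time
greater than $n/r$, and approximate controllability fails at any smaller time, whatever the neutral
term. For one neutral delay and a controllable pair, the largest, the mean and the smallest
controllability index all occur as critical times. We have not determined the least number of
derivatives needed at a given time $T>n/r$, nor what happens at $T=n/r$ itself.

\end{document}
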